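# Dimension-Free Bounds on Posterior Multimodality in Bayesian Design of Experiments with Polynomial Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal approximations of the expected information gain require a search for the posterior modes, and the number of modes can grow exponentially with the number of parameters. We show that the number of modes that carry the posterior mass does not. We assume a Gaussian prior, known Gaussian noise, and a forward model with $q$ responses that are polynomials of degree at most $D$. Modes are taken to be disjoint connected components of superlevel sets of the posterior density or of the likelihood. The entropy of the mode weights, averaged over the data, is then at most $CD^3q\log(Dq)$ with an absolute constant $C$. The bound holds for any number of parameters, any noise level and any coefficients of the model. For fixed $D$ it is optimal up to the factor $\log q$. We deduce that a search on random sections recovers the mode weights and the expected information gain with a number of runs independent of the dimension and the noise. In exact arithmetic and for fixed $D$, it needs a number of model evaluations polynomial in $q$, although the number of runs is exponential in $q$. A weaker dimension-free bound is proved for modes defined by metastability.

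## 1 Introduction

In Bayesian optimal experimental design, an experiment is commonly ranked by its expected information gain [1]. This quantity is a nested integral, and direct sampling of it becomes expensive when the posterior is concentrated [2]. The Laplace approximation [3,4] and the importance samplers built on it [5,6] reduce the cost when the posterior is dominated by one mode or one manifold.

Long [7] extended these methods to posteriors with $K$ modes. The modes are located by repeated optimization from random starting points, and the local Gaussian approximations are combined with weights $w_k$. The information gain then acquires the term $\sum_k w_k\log w_k$. All modes are found with probability $1-\beta$ after about $p^{-1}\log(K/\beta)$ runs, where $p\le 1/K$ is the probability of the smallest basin of attraction. Egéa, Gu, Rudolf and Sprungk [8] recently proved non-asymptotic error bounds for such mixtures. Both analyses take $K$ as given. The number of runs in [7] is therefore independent of the dimension only if the number of relevant modes is.

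Real algebraic geometry does not settle this. For a polynomial model of degree $D$ in $d$ parameters, the bounds of Milnor [9] and Thom [10] give $K\le D^{O(d)}$. For $q$ quadratic equations, Barvinok's bound [11] on the number of components is $d^{O(q)}$. The exponential growth is real: Section 3 gives a single quartic measurement with $2^d$ modes for typical data. A dimension-free statement must therefore use the weights of the modes. It must also survive the small-noise limit, in which the posterior lives on a set of vanishing prior probability.

We prove such statements for Gaussian priors, known Gaussian noise and polynomial models. This class contains the Hermite polynomial chaos surrogates; see [2] for the use of polynomial chaos in design. There are four results.

1. With $q$ responses, the expected entropy of the mode weights is $O(D^3q\log(Dq))$, uniformly in the dimension and the noise (Theorem 1). It can be as large as $(1-o(1))(D-1)q\log2$.
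2. For each individual data set, the mode entropy is at most $O(D^2)$ times the information gain plus $O(D^2\log D)$, for any $d$ and $q$ (Theorem 2).
3. The weights and the expected information gain can be computed with a number of polynomial-system solves that depends only on $D$, $q$ and the tolerance (Theorem 3).
4. The number of significant metastable regions is also bounded independently of the dimension and the noise, with a larger exponent (Theorem 4).

No assumption is made on Hessians, on the separation of the modes, or on their basins.

The proofs combine several earlier ideas. Components are counted through critical points as in [9,10], and the count is integrated over the data in the manner of Yomdin [12]. Restrictions of Gaussian polynomials to random circles and spheres were used by Kane [13] and by Ghazi, Kamath and Raghavendra [14]. Klartag and Regev [15] used hypercontractivity to study how random subspheres sample a set. We play these tools against each other. A light mode occupies a very small part of a random section, while a section meets only a limited number of modes.

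Section 2 fixes the setting. Section 3 bounds the number of modes. Section 4 presents the search algorithm and its cost. Section 5 treats metastable modes, and Section 6 shows by examples how sharp the bounds are.

## 2 Expected information gain and mode entropy

For a fixed design $\xi$, we observe $m$ replicates of $q$ responses,
$$y_i=g_0(\theta,\xi)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\Sigma_e),\qquad i=1,\dots,m .$$
Throughout the paper, the noises are independent, $\Sigma_e$ is known and positive definite, and the prior of $\theta\in\mathbb R^d$ is a nondegenerate Gaussian. The components of $g_0(\cdot,\xi)$ are polynomials of degree at most $D$, where $D\ge2$.

The sample mean is sufficient. After affine changes of variables, the model becomes
$$y=g(\theta)+\epsilon,\qquad \theta\sim\mathcal N(0,I_d),\qquad \epsilon\sim\mathcal N(0,I_q). \tag{1}$$
The quantities $m$, $\Sigma_e$, $\xi$ and the prior moments now enter only through the coefficients of $g$. None of our bounds depends on these coefficients.

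We write $\gamma$ for the standard Gaussian measure in any dimension, $\mu_y$ for the posterior and $p(y)$ for the evidence. We set $N=Dq$. The letters $C,C',C_1,\dots$ denote positive absolute constants, and $C$ may change from line to line. Norms of matrices and tensors are Euclidean. The expected information gain is
$$I=\mathbb E\,D_{KL}(\mu_y\|\gamma)=-\mathbb E\log p(y)-\tfrac q2\log(2\pi e). \tag{2}$$

Fix $\tau\in\{0,1\}$ and let
$$V_y(\theta)=|y-g(\theta)|^2+\tau|\theta|^2 .$$
Up to an additive constant, $V_y/2$ is the negative log-posterior if $\tau=1$ and the negative log-likelihood if $\tau=0$.

**Definition.** A *well* is a connected component of a set $\{V_y<c\}$. A *family of modes* assigns to each $y$ pairwise disjoint sets $A_1(y),A_2(y),\dots$, each of which is a well or is empty. The level $c$ may depend on $y$ and on $k$. The sets $\{(\theta,y):\theta\in A_k(y)\}$ are required to be Borel. With $A_0(y)$ denoting the rest of $\mathbb R^d$, the *weights* and the *mode entropy* are
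$$w_k(y)=\mu_y(A_k(y)),\qquad H(y)=-\sum_{k\ge0}w_k(y)\log w_k(y).$$

This is Hartigan's notion of a cluster [16]. It covers the separated peaks of [7], as well as neighborhoods of the components of the manifolds in [4]. Local maxima that lie in the same chosen well count as one mode.

Splitting the posterior gives the exact identity
$$\sum_{k\ge0}w_k\,D_{KL}\big(\mu_y(\cdot\,|A_k)\,\|\,\gamma\big)=D_{KL}(\mu_y\|\gamma)+H(y).$$
Thus $H(y)$ is the amount by which the information gain is overstated when each mode is treated as the whole posterior. Table 1 lists the bounds on it.

| Source | Bound on the mode entropy | Scope |
|---|---|---|
| Milnor–Thom counting [9,10] | $O(d\log D)$ | every $y$ |
| Theorem 1 | $O(D^3q\log(Dq))$ | mean over $y$ |
| Theorem 2 | $88D^2\,[D_{KL}(\mu_y\Vert\gamma)+\log(7D)]$ | every $y$ |
| Section 6.1 | at least $(1-o(1))(D-1)q\log 2$ | one model, mean over $y$, $m\to\infty$ |

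*Table 1. Bounds on the mode entropy. Theorem 1 improves on the classical bound when the parameters greatly outnumber the responses.*

We use the following known results.

**(F1) Bézout and Morse.** A square polynomial system has at most as many nonsingular solutions as the product of its degrees. If $W$ is smooth on a submanifold of $\mathbb R^s$, then for almost every $a\in\mathbb R^s$ all critical points of $W+\langle a,\cdot\rangle$ on that submanifold are nondegenerate.

**(F2) Hypercontractivity [17].** If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, and $\phi\ge0$, then $\mathbb E\,\phi(X)\phi(X')\le\|\phi\|^2_{L^{1+|\rho|}(\gamma)}$.

**(F3) Carbery–Wright [18].** If $h\ne0$ is a polynomial of degree at most $N$ and $X\sim\gamma$, then $\Pr(|h(X)|\le t\|h\|_{L^2(\gamma)})\le CNt^{1/N}$ for all $t>0$.

## 3 Dimension-free bounds on the number of modes

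We first illustrate why the modes cannot simply be counted. Take $q=1$, $\tau=0$ and
$$g(\theta)=\sum_{i=1}^d\theta_i^2(\theta_i-a)^2 .$$
The hyperplanes $\theta_i=a/2$ cut $\mathbb R^d$ into $2^d$ cells. In each cell $g$ takes every nonnegative value, and on the hyperplanes $g\ge a^4/16$. Hence $\{V_y<1\}$ has at least $2^d$ components whenever $0<y<a^4/16-1$. This event has probability tending to one as $a\to\infty$, because $y/a^2\to|\theta|^2$. In the same limit, all cells but one have negligible total weight.

Theorem 1 shows that a reduction of this kind always takes place.

**Theorem 1.** *Consider model (1), with $g$ a polynomial map of degree at most $D$, and any family of modes. Then*
$$\mathbb E\,H(y)\le CD^3q\log(Dq). \tag{3}$$
*Moreover, for $0<\beta<1$ and $K=(Dq/\beta)^{CD^3q}$,*
$$\mathbb E\sum_{k:\ w_k(y)<1/K}w_k(y)\le\beta . \tag{4}$$
*In particular, the modes other than the $\lfloor K\rfloor$ heaviest have expected total weight at most $\beta$.*

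The proof needs two lemmas and a proposition.

**Lemma 1.** *Let $\mathcal M$ be a compact manifold without boundary, and let $\varphi:\mathcal M\to\mathbb R^d$ be continuous. Suppose that smooth functions $W_i$, with $c_i$ critical points, converge uniformly to $V_y\circ\varphi$. Then $\varphi(\mathcal M)$ meets at most $\liminf_i c_i$ of the sets $A_k(y)$, $k\ge1$.*

*Proof.* Let $A_k$ be a well of level $c$ that meets $\varphi(\mathcal M)$. The set $O_k=\varphi^{-1}(A_k)$ is open and nonempty. We have $V_y\circ\varphi<c$ on $O_k$ and $V_y\circ\varphi=c$ on $\partial O_k$. For large $i$, the minimum of $W_i$ over $\overline{O_k}$ is therefore attained in $O_k$, at a critical point. The sets $O_k$ are disjoint, so it suffices to apply this to any finite number of them. $\square$

Let $\sigma$ be the uniform probability measure on the sphere $\mathbb S^l\subset\mathbb R^{l+1}$, $l\ge1$, and let $|\mathbb S^l|$ be the area of the sphere.

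**Lemma 2.** *Let $G_0,\dots,G_l$ be independent standard Gaussian elements of a Euclidean space, and put $G(u)=\sum_a u_aG_a$ for $u\in\mathbb S^l$. Let $\gamma(B)\le e^{-M}$ with $M>0$, and let $X_B=\sigma\{u:G(u)\in B\}$. Then*
$$\mathbb E X_B=\gamma(B),\qquad \mathbb E X_B^2\le\gamma(B)\,(2l/M)^{l/2}.$$

*Proof.* Each $G(u)$ is standard Gaussian, which gives the mean. The pair $G(u),G(u')$ has correlation $\rho=\langle u,u'\rangle$. By (F2),
$$\mathbb E X_B^2\le\gamma(B)\int\exp\Big(-M\frac{1-|\rho|}{1+|\rho|}\Big)\,d\sigma(u').$$
The two hemispheres contribute equally. On $\{\rho\ge0\}$, use stereographic coordinates $s\in\mathbb R^l$ centered at $u$. Then $(1-\rho)/(1+\rho)=|s|^2$, and the area element is at most $2^l\,ds$. So the integral is at most
$$\frac{2^{l+1}(\pi/M)^{l/2}}{|\mathbb S^l|}=\frac{2^l\,\Gamma(\frac{l+1}2)}{\sqrt\pi\,M^{l/2}}\le\Big(\frac{2l}M\Big)^{l/2}.$$
The last step uses $\Gamma(\frac{l+1}2)\le\sqrt\pi\,(l/2)^{l/2}$, which follows by induction from $l=1,2$. $\square$

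The prior probability of a mode can tend to zero with the noise. We therefore apply Lemma 2 not to the mode itself but to the set of sections that hit it.

Put $x=(\theta,\epsilon)\in\mathbb R^{d+q}$ and $F(x)=g(\theta)+\epsilon$. Let $Z(x)=(y,k^*)$, where $y=F(x)$ and $k^*\ge0$ is the index with $\theta\in A_{k^*}(y)$. For $z=(y,k)$, let $dz$ be the product of Lebesgue and counting measure. Then $Z$ has density $p(z)=p(y)w_k(y)$.

A *section* is a $(d+q)\times(q+1)$ standard Gaussian matrix $G$. If $v$ is independent and uniform on $\mathbb S^q$, then $x=Gv$ is standard Gaussian, and we generate the experiment in this way.

Let $j(G,v)$ be the absolute Jacobian determinant of the map $v\mapsto F(Gv)$ from $\mathbb S^q$ to $\mathbb R^q$. For fixed $v$,
$$j=|\det(\nabla F(x)\,G')|, \tag{5}$$
where $G'$ is a $(d+q)\times q$ standard Gaussian matrix independent of $x$. The determinant is a polynomial of degree at most $N$ in $(x,G')$. It is not identically zero, because $\nabla F=[\nabla g,\ I_q]$ has rank $q$. Thus $j>0$ almost surely, and $j_0=(\mathbb E j^2)^{1/2}\in(0,\infty)$.

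By the area formula, the density of $Z=Z(Gv)$ given $G$ is
$$f(z|G)=\frac1{|\mathbb S^q|}\sum_{v:\ Z(Gv)=z,\ j(G,v)>0}\frac1{j(G,v)} . \tag{6}$$
We have $\mathbb E f(z|G)=p(z)$ for almost every $z$. By (F1), the system $F(Gv)=y$, $|v|^2=1$ has at most $2D^q$ nonsingular solutions. Define
$$\iota=\log\frac{f(Z|G)}{p(Z)} .$$

**Proposition 1.** *For every family of modes, $\mathbb E\,e^{\iota/b}\le N$ with $b=CD^3q$.*

*Proof.* Let $l\ge2N\log N$ be an integer, so that $l\ge N$. Put $T=e^{3l}/j_0$.

*Step 1. The density $f(Z|G)$ rarely exceeds $T$.* By (5) and (F3), $\Pr(j<e^{-l}j_0)\le CNe^{-l/N}$.

Since $|\mathbb S^q|\ge2(2/\sqrt q)^q$, we have $2D^q/|\mathbb S^q|\le N^N\le e^l$. So the terms of (6) with $j\ge e^{-l}j_0$ add up to at most $e^{2l}/j_0$. The set $\{z:f(z|G)>T\}$ has measure at most $1/T$. Hence the event $\{f(Z|G)>T,\ j\ge e^{-l}j_0\}$ has probability at most $e^{-l}$, and
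$$\Pr\big(f(Z|G)>e^{3l}/j_0\big)\le CNe^{-l/N}. \tag{7}$$

*Step 2. A sphere of sections reaches a limited set of pairs $(y,k)$.* Take independent sections $G_0,\dots,G_l$, and define $G(u)$ as in Lemma 2. Let
$$R=\Big\{z:\int f(z|G(u))\,d\sigma(u)>0\Big\}.$$
We claim that its $dz$-measure satisfies
$$\mathbb E|R|\le(C_1D)^l\,j_0 . \tag{8}$$

Fix $G_0,\dots,G_l$. Let $\mathcal M=\mathbb S^l\times\mathbb S^q\subset\mathbb R^s$, where $s=l+q+2\le3l$. For $t=(u,v)$, write $G(u)v=(\theta(t),\epsilon(t))$ and define
$$h(t)=F(G(u)v),\qquad W(t)=|\epsilon(t)|^2+\tau|\theta(t)|^2 .$$
These polynomials have degrees at most $2D$ and $4$. On the fiber $\mathcal M_y=\mathcal M\cap h^{-1}(y)$, we have $W(t)=V_y(\theta(t))$.

By Sard's theorem, almost every $y$ is a regular value of $h|_{\mathcal M}$. By (F1) and Fubini's theorem, there is a sequence $a_i\to0$ such that, for almost every $y$, each function $W+\langle a_i,\cdot\rangle$ has only nondegenerate critical points on $\mathcal M_y$. Let $c_i(y)$ be their number.

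If $(y,k)\in R$, then $\theta(\mathcal M_y)$ meets $A_k(y)$. Lemma 1 bounds the number of such $k\ge1$. The index $k=0$ can occur only if $\mathcal M_y\neq\emptyset$, and in that case $c_i(y)\ge1$. By Fatou's lemma,
$$|R|\le2\liminf_i\int c_i(y)\,dy . \tag{9}$$

Fix $a=a_i$. Let $\mathcal C$ be the set of points where $h|_{\mathcal M}$ is a submersion and which are nondegenerate critical points of $W+\langle a,\cdot\rangle$ on their own fiber. Each $t\in\mathcal C$ has unique multipliers $\lambda\in\mathbb R^{q+2}$ such that
$$\nabla W+a=\sum_{r=1}^q\lambda_r\nabla h_r+\lambda_{q+1}(u,0)+\lambda_{q+2}(0,v),\qquad |u|^2=|v|^2=1. \tag{10}$$
The system (10), together with $h(t)=y$, is nonsingular at $(t,\lambda)$. By the implicit function theorem, $\mathcal C$ is a $q$-dimensional submanifold, locally parametrized by $y$. The kernel of the Jacobian of (10) projects isomorphically onto the tangent space of $\mathcal C$.

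Let $\Pi=(I-uu^\top)\oplus(I-vv^\top)$ be the tangent projection of $\mathcal M$, and put
$$\Omega^2=\max_{\mathcal M}\det(\nabla h\,\Pi\,\nabla h^\top).$$
The Jacobian of $h|_{\mathcal C}$ is at most $\Omega$, so the area formula gives
$$\int c_i(y)\,dy\le\Omega\,\mathrm{vol}_q(\mathcal C). \tag{11}$$

To bound the volume, consider the $\binom sq$ projections of $\mathcal C$ onto $q$ of the coordinates. The squares of their Jacobians sum to one, so the Jacobians sum to at least one. Take one projection and a value in $[-1,1]^q$. A preimage with nonzero Jacobian gives a nonsingular solution of (10) together with $q$ linear equations. By (F1), there are at most $4(2D)^s$ such preimages. The area formula yields
$$\mathrm{vol}_q(\mathcal C)\le\binom sq\,2^q\cdot4(2D)^s\le(CD)^l, \tag{12}$$
where we used $D^{q+2}\le e^{3N}\le e^{3l}$.

It remains to bound $\Omega$. By the Cauchy–Binet formula, $\det(\nabla h\,\Pi\,\nabla h^\top)$ is the sum of the squared $q\times q$ minors of $\nabla h\,\Pi$. These minors are polynomials of degree at most $(2D+1)q\le3N$.

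The restrictions to $\mathcal M$ of all polynomials of degree at most $3N$ form a space of dimension at most $2^{s+3N}$. This space is invariant under the transitive group $O(l+1)\times O(q+1)$. The sum of squares of a basis that is orthonormal for the uniform probability measure is therefore constant, and equal to the dimension. Consequently, the maximum of the square of any element is at most $2^{s+3N}$ times its average over $\mathcal M$.

At a fixed point of $\mathcal M$, the derivatives of $x=G(u)v$ along an orthonormal tangent frame are $l+q$ independent standard Gaussian vectors, independent of $x$. By invariance it suffices to check this when $u$ and $v$ are first coordinate vectors. In that case $x$ and these derivatives are distinct columns of the matrices $G_a$. Cauchy–Binet and (5) now give
$$\mathbb E\,\Omega^2\le2^{s+3N}\binom{l+q}q\,j_0^2\le C^l j_0^2 .$$
Together with (9), (11) and (12), this proves (8).

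*Step 3. Comparison.* For an integer $M\ge1$, let
$$B_z=\{G:\ e^Mp(z)<f(z|G)\le e^{M+1}p(z)\}.$$
By Markov's inequality, $\gamma(B_z)\le e^{-M}$ for almost every $z$. The variable $X_z=\sigma\{u:G(u)\in B_z\}$ vanishes unless $z\in R$. On $B_z\cap\{f\le T\}$, we have $f\le(Te^{M+1}p(z))^{1/2}$. Lemma 2, the Cauchy–Schwarz inequality and (8) give
$$
\begin{aligned}
\Pr\big(M<\iota\le M+1,\ f(Z|G)\le T\big)
&\le\mathbb E\int_R\big(Te^{M+1}p(z)\big)^{1/2}X_z\,dz\\
&\le\big(T\,\mathbb E|R|\big)^{1/2}\Big(e^{M+1}\int p(z)\,\mathbb E X_z^2\,dz\Big)^{1/2}\\
&\le\Big[e^{3l+1}(C_1D)^l(2l/M)^{l/2}\Big]^{1/2}.
\end{aligned}
$$
The scale $j_0$, which carries all dependence on the coefficients and the noise, has cancelled.

Choose $l=\lfloor M/(C_2D^2)\rfloor$ with $C_2=2e^{12}C_1^2$. The last bound is then at most $e^{-l}$. This choice of $l$ is admissible for $M\ge C_3D^2N\log N$. Adding (7), we obtain for these $M$
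$$\Pr(M<\iota\le M+1)\le CN\,e^{-M/(C_2D^2N)} .$$
Summing over $M$ and using $2\le D\le N$ gives
$$\Pr(\iota>M)\le N^{C_4}e^{-M/(C_2D^2N)} .$$
For $C_4$ large enough this holds for every real $M\ge0$, since the right side exceeds one in the remaining range.

Integration gives $\mathbb E\,e^{\iota/b'}\le1+N^{C_4}\le N^{C_4+1}$ for $b'=2C_2D^2N$. Jensen's inequality proves the proposition with $b=(C_4+1)b'$. $\square$

*Proof of Theorem 1.* The quantity $\mathbb E H(y)$ is the conditional entropy of $k^*$ given $y$. Given both $y$ and $G$, the index $k^*$ takes at most $2D^q$ values almost surely. The conditional mutual information between $k^*$ and $G$ given $y$ is at most the mutual information between $Z$ and $G$, which equals $\mathbb E\iota$. Hence, by Proposition 1 and Jensen's inequality,
$$\mathbb E H(y)\le\log(2D^q)+\mathbb E\iota\le\log(2D^q)+b\log N .$$
This is (3).

The left side of (4) equals $\Pr(w_{k^*}(y)<1/K)$. If $\iota\le M$ and $w_{k^*}(y)<1/K$, then $f(Z|G)\le e^Mp(y)/K$. For given $y$ and $G$, at most $2D^q$ indices have $f>0$. Therefore
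$$\Pr\big(w_{k^*}(y)<1/K\big)\le Ne^{-M/b}+2D^qe^M/K .$$
Take $M=b\log(2N/\beta)$. The stated $K$ is at least $4D^qe^M/\beta$ when its constant is large enough, and (4) follows. $\square$

The two lemmas also give a bound for each individual data set. It does not involve $q$, and it shows that a posterior can have many significant modes only if it has gained much information.

**Theorem 2.** *Under the assumptions of Theorem 1, for every $y$,*
$$H(y)\le88D^2\big[D_{KL}(\mu_y\|\gamma)+\log(7D)\big].$$

*Proof.* Apply Lemma 2 in $\mathbb R^d$. Critical points of $V_y(G(u))+\langle a,u\rangle$ on $\mathbb S^l$ solve $l+1$ Lagrange equations of degree at most $2D$ and one quadratic equation. By (F1) and Lemma 1, at most $2(2D)^{l+1}$ of the variables $X_{A_k}$, $k\ge1$, are nonzero.

Write $\gamma_k=\gamma(A_k)$. Let $S_M$ be the sum of those $\gamma_k$, $k\ge1$, that are at most $e^{-M}$. Summing over these indices and using Cauchy–Schwarz,
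$$S_M^2=\Big(\mathbb E\sum X_{A_k}\Big)^2\le2(2D)^{l+1}\sum\mathbb E X_{A_k}^2\le4D\,(8D^2l/M)^{l/2}\,S_M .$$
With $l=\lfloor M/(8eD^2)\rfloor$, this gives $S_M\le8De^{-M/(44D^2)}$. The same bound is trivial if $l=0$.

Put $\alpha=1/(88D^2)$. Then
$$\sum_{k\ge0}\gamma_k^{1-\alpha}\le2+\int_1^\infty\min(1,8Dt^{-2})\,dt=1+2\sqrt{8D}\le7D .$$
For a finite family, Gibbs' inequality and the data processing inequality yield
$$H\le\log(7D)+(1-\alpha)\sum_kw_k\log\frac1{\gamma_k}\le\log(7D)+(1-\alpha)\big[H+D_{KL}(\mu_y\|\gamma)\big].$$
Rearranging proves the claim. For an infinite family, move the modes with $k>k_0$ into $A_0$ and let $k_0\to\infty$. $\square$

## 4 Random section search (RSS)

Formula (6) suggests a search in which one run intersects the set $\{F=y\}$ with a random section. Sampling by random intersections is known [19,20]. Proposition 1 supplies a bound on the number of runs that does not depend on the model. We take all sections from one sphere of sections, so that they share their model evaluations.

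**Algorithm 1** (random section search, with parameters $l$, $n$ and $L$)

1. Draw sections $G_0,\dots,G_l$. By interpolation, recover $g$ on the span of the $\theta$-parts of their columns.
2. Draw $u_1,\dots,u_n$ independently and uniformly from $\mathbb S^l$.
3. Given data $y$, find for each $i$ the nonsingular solutions $v\in\mathbb S^q$ of $F(G(u_i)v)=y$. Assign the mass $1/(n|\mathbb S^q|\,j(G(u_i),v))$ to the $\theta$-part of $G(u_i)v$. Let $\hat p(y)$ be the total mass.
4. To estimate $I$, run step 3 on $y=F(G(u_i)v)$, with $i$ and $v$ drawn uniformly. Record $-\log\hat p(y)-\frac q2\log(2\pi e)$.
5. Repeat steps 1, 2 and 4 independently $L$ times. Let $I_{RSS}$ be the average of the recorded values.

Let $\hat p(y,k)$ be the mass that falls in $A_k(y)$. Put $\hat w_k=\hat p(y,k)/\hat p(y)$, with $\hat w_k=0$ if no point is found.

**Theorem 3.** *Under the assumptions of Theorem 1, let $0<\beta<1/2$ and*
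$$\Lambda=CD^3q\log(Dq/\beta),\qquad n=\lceil e^{2\Lambda}\rceil,\qquad l=\lceil C'\Lambda^2\beta^{-4}\rceil,\qquad L=\lceil C'\Lambda^2\beta^{-2}\rceil .$$
*If Algorithm 1 is carried out exactly, then:*

*(a) For $y\sim p$ independent of the sections, $\mathbb E\sum_k|\hat w_k-w_k|\le\beta$. In particular, the modes missed by all runs have expected total weight at most $\beta$.*

*(b) $\mathbb E(I_{RSS}-I)^2\le\beta^2$.*

*Proof.* By (6), $\hat p(z)=\frac1n\sum_if(z|G(u_i))$ is a probability density. We first show that
$$\mathbb E\,D_{KL}(\hat p\,\|\,p)\le\beta^2/8 . \tag{13}$$
We truncate the density ratio, as in [21]. Let $\bar{\mathbb E}$ denote expectation when $z\sim p$ is independent of the sections. Put
$$r=\frac{f(z|G)}{p(z)},\qquad r_1=r\,\mathbf 1\{r\le e^\Lambda\},\qquad r_2=r-r_1 .$$
Let $\hat r,\hat r_1,\hat r_2$ be their averages over the $n$ sections, and let $\varepsilon=\bar{\mathbb E}r_2=\Pr(\iota>\Lambda)$.

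Write $\phi(t)=t\log t$, and let $h_2$ be the binary entropy. Convexity, applied with the weights $1-\varepsilon$ and $\varepsilon$, gives
$$\mathbb E\,D_{KL}(\hat p\|p)=\bar{\mathbb E}\phi(\hat r)\le\bar{\mathbb E}\phi(\hat r_1)+\bar{\mathbb E}\phi(\hat r_2)+h_2(\varepsilon).$$
Use $\phi(t)\le t^2-t$ in the first term and Jensen's inequality in the second. This yields
$$\mathbb E\,D_{KL}(\hat p\|p)\le\big(\bar{\mathbb E}\hat r_1^2-1\big)+\varepsilon+\mathbb E[\iota;\,\iota>\Lambda]+h_2(\varepsilon).$$

By Proposition 1, $\varepsilon\le Ne^{-\Lambda/b}$ and $\mathbb E[\iota;\,\iota>\Lambda]\le(\Lambda+b)Ne^{-\Lambda/b}$. Since $b\le CN^3$, the last three terms add up to at most $\beta^2/16$ when the constant in $\Lambda$ is large.

For fixed $z$, we have $r_1\le e^\Lambda$ and $\int r_1\,d\gamma\le1$. Hence $\|r_1\|_2^2\le e^\Lambda$ and $\|r_1\|^2_{1+|\rho|}\le e^{2\Lambda|\rho|}$. By (F2), with $\rho=\langle u_1,u_2\rangle$,
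$$\bar{\mathbb E}\hat r_1^2-1\le\frac{e^\Lambda}n+\mathbb E e^{2\Lambda|\rho|}-1\le e^{-\Lambda}+2\Lambda\big(\mathbb E\rho^2\ \mathbb E e^{4\Lambda|\rho|}\big)^{1/2}\le e^{-\Lambda}+\frac{C\Lambda}{\sqrt l}.$$
Here we used $\mathbb E\rho^2\le1/l$, $\mathbb E e^{t\rho}\le e^{t^2/(2l)}$ and $l\ge\Lambda^2$. This proves (13) for large $C'$.

Part (a) follows from (13), Pinsker's inequality and the elementary bound
$$p(y)\sum_k|\hat w_k-w_k|\le2\sum_k|\hat p(y,k)-p(y,k)| .$$

For part (b), take the empty family of modes, so that $z$ is just $y$. In step 4, $y$ has density $\hat p$ given the sections, and density $p$ marginally. By (2), the bias $I-\mathbb E I_{RSS}$ equals the left side of (13). Including the generating sample in the inner average in this way is the device of the contrastive bounds in [22].

To bound the variance, let $G$ be the section that generated $y$, and write
$$\log\big(j_0\hat p(y)\big)=\log\hat r-\iota+\log\big(j_0f(y|G)\big).$$
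Each of the three terms has two-sided exponential tails:

- For the first, $\mathbb E\hat r^{-1}\le1$ and $\mathbb E\hat r^{1/b}=\bar{\mathbb E}\hat r^{1+1/b}\le\bar{\mathbb E}r^{1+1/b}=\mathbb E e^{\iota/b}\le N$.
- For the second, $\mathbb E e^{-\iota}\le1$ and $\mathbb E e^{\iota/b}\le N$.
- For the third, the upper tail is bounded by (7). Also $f(y|G)\ge1/(|\mathbb S^q|j)$, so $\mathbb E(j_0f)^{-2}\le|\mathbb S^q|^2\le C$.

Thus each term has $L^2$ norm at most $Cb\log N$. The variance of $I_{RSS}$ is at most $C\Lambda^2/L\le\beta^2/2$, and (b) follows. $\square$

The number of evaluations of the forward model in Algorithm 1 is
$$W_{RSS}=L\times\binom{(l+1)(q+1)+D}{D}.$$
For fixed $D$, this is polynomial in $q$ and $1/\beta$. It does not depend on $d$, on $m$ or on the number of modes.

The remaining work consists of $L\times n=(Dq/\beta)^{O(D^3q)}$ polynomial systems in $q+1$ unknowns. This count is also independent of $d$ and $m$, but it is exponential in $q$. The counts do not include the required working precision, or the cost of deciding which of the points found share a well. A run here is a polynomial solve, and we make no claim about the basins of gradient descent.

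## 5 Metastable modes

In high dimension, a single well may consist of several regions joined by passages of negligible probability. A sampler sees these regions as different modes. We now bound their number as well.

Call a smooth, compactly supported function $\chi:\mathbb R^d\to[0,1]$ *metastable* for $\mu_y$ if
$$\int|\nabla\chi|^2\,d\mu_y\le\int\chi^2\,d\mu_y .$$
The ratio of the two sides is the Rayleigh quotient of the posterior Langevin dynamics. The threshold $1$ is the spectral gap of the prior.

**Theorem 4.** *Consider model (1), with $g$ a polynomial map of degree at most $D$. For each $y$, let $\chi_1,\chi_2,\dots$ be metastable functions with disjoint supports, jointly measurable in $(\theta,y)$. Put $w_k=\int\chi_k^2\,d\mu_y$. Then, for $0<\beta<1$ and $M=C(Dq)^7\beta^{-3}$,*
$$\mathbb E\sum_{k:\ w_k\le e^{-M}}w_k\le\beta .$$

The proof uses three more known results.

**(F4) Brendle [23, Corollary 2], rescaled.** Let $\Sigma$ be a compact $d$-dimensional submanifold of a Euclidean space, without boundary and with mean curvature vector $\kappa$. Put $d\gamma_\Sigma=(2\pi)^{-d/2}e^{-|x|^2/2}d\mathrm{vol}$. For smooth $\phi$ and $w=\int\phi^2\,d\gamma_\Sigma$,
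$$-w\log w\le\int\Big(-\phi^2\log\phi^2+2|\nabla_\Sigma\phi|^2+\tfrac12\phi^2|\kappa+x^\perp|^2\Big)d\gamma_\Sigma .$$
The inequality also holds for compactly supported $\phi$ on the graph of a smooth map on $\mathbb R^d$. Indeed, a large ball of $\mathbb R^d$ lies in a flattened sphere in $\mathbb R^{d+1}$, and one can take the graph over that sphere.

**(F5) Kane [13, Lemma 9].** If $h\ne0$ is a polynomial of degree at most $N$, and $x,x'$ are independent standard Gaussian vectors, then $\Pr(|h(x)|\le t\,|\langle\nabla h(x),x'\rangle|)\le CN^2t$.

**(F6) Gaussian divergence [24].** For a smooth bounded vector field $X$ with bounded derivative, $\delta(X)=\langle x,X\rangle-\operatorname{div}X$ satisfies $\mathbb E\,\delta(X)^2\le\mathbb E|X|^2+\mathbb E|\nabla X|^2$ under $\gamma$.

*Proof of Theorem 4.* *Step 1. The posterior as a measure on a graph.* The set $\Sigma=F^{-1}(y)$ is the graph of $y-g$. Let $\omega$ be the vector of $q\times q$ minors of $\nabla F$. It is a polynomial map of degree at most $N$, and $|\omega|^2=\det(I+\nabla g\nabla g^\top)\ge1$. The area element of $\Sigma$ is $|\omega|\,d\theta$. So the posterior, lifted to $\Sigma$, is $\nu\,d\gamma_\Sigma$ with
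$$\nu=\frac{(2\pi)^{-q/2}}{p(y)\,|\omega|}.$$

By (5), $\mathbb E[j\,|\,x]=c_q|\omega|$, where $c_q=2^{q/2}\Gamma(\frac{q+1}2)/\sqrt\pi$ is the mean absolute determinant of a $q\times q$ Gaussian matrix. Note that $c_q|\mathbb S^q|=2(2\pi)^{q/2}$. By the area formula, for almost every $y$ the expected number of nonsingular solutions of $F(Gv)=y$ is
$$|\mathbb S^q|\,p(y)\,\mathbb E[j\,|\,y]=2\gamma_\Sigma(\Sigma).$$
This number is at most $2D^q$. Hence $\gamma_\Sigma(\Sigma)\le D^q$.

*Step 2. A cutoff.* For $0<\lambda\le1/N$, define
$$\psi^2=\sum_{i\ge0}\lambda^{2i}|\nabla^i\omega|^2,\qquad \eta=|\omega|/\psi\in(0,1].$$
Comparisons of successive derivatives are used similarly in [25]. We have $|\nabla\psi|\le\psi/\lambda$ and $|\nabla\omega|\le\psi/\lambda$, so
$$\eta\,|\nabla\omega|/|\omega|\le1/\lambda,\qquad|\nabla\eta|\le2/\lambda . \tag{14}$$

For a vector-valued polynomial $h$ of degree at most $N$, (F5) implies
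$$\Pr\big(|h(x)|<t|\nabla h(x)|\big)\le CN^2t .$$
To see this, let $a$ and $x'$ be further independent standard Gaussian vectors. Given $x$, the Paley–Zygmund and Chebyshev inequalities show that
$$|\langle a,\nabla h\,x'\rangle|\ge|\nabla h|/2\quad\text{and}\quad|\langle a,h\rangle|\le C|h|$$
hold together with probability at least an absolute constant. Now apply (F5) to $\langle a,h\rangle$.

Use this bound with $t=2\lambda$ and $h=\nabla^i\omega$ for $0\le i<N$. Outside the exceptional events, $\psi^2\le|\omega|^2\sum_i4^{-i}$. Therefore
$$\Pr(\eta^2<3/4)\le CN^3\lambda . \tag{15}$$

*Step 3. The curvature term.* Let $P(x)$ be the orthogonal projection onto the row space of $\nabla F(x)$. This is the normal space of the fiber through $x$. Differentiating in an orthonormal frame of that space gives
$$|\nabla P|^2=2\,\big|\nabla(\omega/|\omega|)\big|^2\le2|\nabla\omega|^2/|\omega|^2 .$$

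Let $e$ be a constant vector that is normal at $x$. At $x$, the tangential divergence of the normal field $Pe$ is $-\langle\kappa,e\rangle$. Its normal divergence vanishes, because $P(\partial P)P=0$. Thus, at $x$,
$$\delta(\eta Pe)=\eta\,\langle\kappa+x^\perp,e\rangle-\langle\nabla\eta,e\rangle .$$
The left side is linear in $e$. Summing over the standard basis $(e_i)$ of $\mathbb R^{d+q}$, and using (F6) and (14), we get
$$\mathbb E\,\eta^2|\kappa+x^\perp|^2\le2\sum_i\mathbb E\,\delta(\eta Pe_i)^2+2\,\mathbb E|\nabla\eta|^2\le Cq/\lambda^2 . \tag{16}$$

*Step 4. Conclusion.* Apply (F4) to $\phi_k=\chi_k\eta\sqrt\nu$, and put $\tilde w_k=\int\phi_k^2\,d\gamma_\Sigma\le w_k$. We sum over any finite set of indices.

The supports are disjoint and $\sum_k\tilde w_k\le1$. By Jensen's inequality and Step 1,
$$\sum_k\int-\phi_k^2\log\phi_k^2\,d\gamma_\Sigma\le q\log D+1 .$$
By metastability and (14),
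$$\sum_k\int|\nabla_\Sigma\phi_k|^2\,d\gamma_\Sigma\le3(1+5/\lambda^2).$$
Averaging over $y$ and using (16) and monotone convergence gives $\mathbb E\sum_k\tilde w_k\log(1/\tilde w_k)\le Cq/\lambda^2$. Combined with (15), this yields
$$\mathbb E\sum_{w_k\le e^{-M}}w_k\le\Pr(\eta^2<3/4)+\frac43\,\mathbb E\sum_{w_k\le e^{-M}}\tilde w_k\le CN^3\lambda+\frac{Cq}{\lambda^2M}.$$
Take $\lambda$ to be a small absolute multiple of $\beta/N^3$. Both terms are then at most $\beta/2$ for the stated $M$. $\square$

## 6 Analytical examples

### 6.1 A model of products

Let $d=Dq$, and let
$$g_i(\theta)=\sqrt m\,\prod_{r=1}^D\theta_{ir},\qquad i=1,\dots,q .$$
Take as modes the components of $\{V_y<\min_iy_i^2\}$. No $g_i$ vanishes on this set, so each mode lies in an open orthant.

Changing an even number of signs in each product preserves the prior and $V_y$. These $2^{(D-1)q}$ symmetries act freely on the orthants. Every mode therefore has weight at most $2^{-(D-1)q}$. The expected weight outside the modes is
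$$\mathbb E w_0=\Pr\big(|\epsilon|^2+\tau|\theta|^2\ge\min_iy_i^2\big),$$
which tends to zero as $m\to\infty$. Consequently,
$$\mathbb E H(y)\ge(1-\mathbb E w_0)(D-1)q\log2=(1-o(1))(D-1)q\log2 .$$
For fixed $D$, the bound (3) is thus optimal up to the factor $\log q$. Any search that returns a point in most of these modes must return exponentially many points.

Now take $D=2$ and $m=q^4$, and let $q\to\infty$. With probability tending to one, $\min_i|g_i|\ge q^{3/4}$ and $|\epsilon|^2+|\theta|^2=O(q)$. Hence $\mathbb E H\ge(1-o(1))q\log2$. On the other hand, the Gaussian maximum entropy bound gives $I\le\frac q2\log(1+q^4)$. The linear dependence on the information gain in Theorem 2 is therefore also optimal up to a logarithm.

### 6.2 Exceptional data

The average over the data in Theorem 1 cannot be removed. Take $q=1$, $\tau=0$, $y=0$ and
$$g(\theta)=\sqrt m\,\sum_{i=1}^d(\theta_i^2-1)^2 .$$
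The set $\{V_0<m\}$ avoids the coordinate hyperplanes and is invariant under all sign changes. Its posterior probability tends to one as $m\to\infty$. Its components therefore have entropy at least $(1-o(1))\,d\log2$.

Theorem 1 shows that such data are rare when $d$ is large. Theorem 2 shows that they must carry an information gain of order at least $d$.

## 7 Conclusion

For polynomial models with Gaussian prior and noise, the effective number of posterior modes for typical data is controlled by the degree and by the number of distinct responses. Adding parameters or replicates cannot raise it beyond this bound. For fixed degree, the largest possible expected mode entropy lies between constant multiples of $q$ and $q\log(2q)$. The same estimate gives a search whose number of runs is independent of the dimension and the noise, with no hypothesis on basins of attraction.

The constants are large, and Algorithm 1 is a complexity result that has not been tested numerically. It remains open whether the factor $\log q$ in (3) is needed, what the right power of $D$ is, and whether metastable modes obey a bound as strong as (3). Non-Gaussian priors and non-polynomial models are not covered.
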